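# On Unbiased Score Estimation for Dense Networks of Partially Observed Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood inference for a network of $d$ nonlinear diffusions that are partially observed at $T$ times, and that exchange signals at those times through an arbitrary, possibly dense, connectivity matrix. Conditional particle filters degenerate exponentially in $d$, and the provable remedies rely on locality and are biased. We assume only one condition on the interactions: their spectral width, multiplied by the susceptibility of a single unit, is less than one. Under this condition we construct a score estimator that is exactly unbiased, has variance of order $T$ per component on average, and has expected cost $\mathcal O(d^3+d^2T\log(dT))$. Apart from one matrix factorization, this is a logarithmic factor more than simulating a dense network once. The data need not come from the model, and the diffusion coefficients may depend on the parameter. The main tool is a new coupling of smoothing distributions that contracts in the Euclidean norm. The constant one is optimal: beyond it, even rough approximation of the score is NP-hard.

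**Keywords:** Partially observed diffusions, unbiased estimation, high dimension, coupling, spectral condition.

## 1 Introduction

Consider $d$ diffusion processes $X^1,\dots,X^d$, called units, each taking values in the torus $\mathsf X=(\mathbb R/\mathbb Z)^{d_x}$ and started at a known point. During the time interval $[t-1,t]$, unit $i$ solves the stochastic differential equation (SDE)

$$
dX^i_r=a^i_{\vartheta^i}(X^i_r,U^i_t)\,dr+\sigma^i_{\vartheta^i}(X^i_r,U^i_t)\,dW^i_r, \tag{1}
$$

where the $W^i$ are independent Brownian motions, $\vartheta^i\in\mathbb R^{d_\vartheta}$ is a parameter and $U^i_t\in\mathbb R$ is an input. At time $t\in\{1,\dots,T\}$ the unit draws a mark $Q^i_t$ in a finite set $\mathsf Q$, such as a spike indicator, and an observation $Y^i_t$. Their joint density is $g^i_{\vartheta^i}(\cdot,\cdot\,|X^i_t)$. The unit then sends the message $M^i_t=\phi(X^i_t,Q^i_t)\in[-1,1]$. The messages determine the inputs and a pooled observation $\widetilde Y_t$:

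$$
U_t=JM_{t-1}+\eta_t,\qquad \widetilde Y_t=HM_t+\widetilde\eta_t,\qquad M_0=0. \tag{2}
$$

Here $J,H\in\mathbb R^{d\times d}$, and $\eta_t,\widetilde\eta_t$ are independent standard Gaussian vectors. We regard $d_x$ and $d_\vartheta$ as fixed, and $d$ and $T$ as large.

Write $\theta=(\vartheta^1,\dots,\vartheta^d,J,H)$, and let $p_\theta(y)$ be the likelihood of all the data. Our target is the score $S(\theta)=\nabla_\theta\log p_\theta(y)$. Unbiased estimators of it drive stochastic gradient ascent and stochastic gradient Langevin dynamics. These methods visit parameters under which the data are unlikely, so a useful guarantee cannot assume that $y$ was drawn from $p_\theta$.

Heng, Houssineau and Jasra (2021) obtained unbiased score estimators for partially observed diffusions by coupling four conditional particle filters (CPFs). Their estimator has finite variance but infinite expected cost. Their neural network application has two cells, and they report that some optimization runs stalled at unlikely parameters.

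Later work has addressed parameter-dependent diffusion coefficients (Alvarez and Jasra, 2025) and exact simulation at finite expected cost (Blanchet, Jin and Liu, 2026). Karjalainen et al. (2023) achieve unbiased smoothing at cost $\mathcal O(T\log T)$ under strong mixing. These results do not remove the dependence on dimension. Strong mixing constants are in general exponential in $d$, and the standard CPF needs exponentially many particles even for independent coordinates (Finke and Thiery, 2023).

Localized methods have dimension-free error bounds when interactions are local and weak (Rebeschini and van Handel, 2015; Finke and Singh, 2017; Rimella and Whiteley, 2022). They are biased, and they do not cover the usual model of a recurrent network, in which every entry of $J$ is of order $d^{-1/2}$. For such networks with hidden units one resorts to mean-field approximations (Dunn and Roudi, 2013).

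This article shows that unbiased estimation needs no locality. Our main result, Theorem 2, requires only a spectral condition on $(J,H)$. It gives an unbiased score at the price of logarithmically many sweeps over the network. Theorem 3 shows that the constant in the spectral condition cannot be improved.

The starting point is an auxiliary Gaussian field, given which the units are independent. This device is classical (see Martens and Sutskever, 2010). Bauerschmidt and Bodineau (2019) observed that the field is log-concave under a spectral condition, and we apply their observation with entire diffusion paths in place of spins. For Ising models, the condition is known to give rapid mixing (Eldan, Koehler and Zeitouni, 2022; Anari et al., 2022). On finite spaces, rapid mixing yields perfect sampling in polynomial time (Göbel et al., 2024).

Those arguments do not produce chains that meet, which is what the debiasing scheme of Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020) requires. Maximal couplings are poorly suited to the task. A perturbation of size $\delta$ causes a jump of size one with probability of order $\delta$, so squared distances are controlled by an $\ell_1$ norm and not an $\ell_2$ norm. This is related to damage spreading (Bernard, Chanal and Krauth, 2010). Our main methodological contribution is a coupling that replaces these rare large jumps by frequent small ones. It preserves both marginals exactly and needs no normalizing constant.

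Section 2 represents the score as a smoothing expectation. Section 3 describes the estimator, and Section 4 states the results. Section 5 gives examples, and Section 6 discusses the scope of the model. All proofs are in the appendix.

## 2 Score functions

### 2.1 Smoothing representation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $*$ for transposition, and we set $n=dT$. Let $k^i_\vartheta(x,u,x')$ be the unit-time transition density of (1) under the input $u$. Subscripts $\vartheta^i$ will often be omitted. The smoothing distribution $\pi$ of the states, marks and inputs at the integer times has density proportional to

$$
\prod_{i,t}k^i(x^i_{t-1},u^i_t,x^i_t)\,g^i(q^i_t,y^i_t|x^i_t)\ \prod_t\exp\Big\{-\tfrac12|u_t-Jm_{t-1}|^2-\tfrac12|\widetilde y_t-Hm_t|^2\Big\}, \tag{3}
$$

where $m^i_t=\phi(x^i_t,q^i_t)$. The assumptions of Section 4 permit differentiation under the integral sign. This gives $S(\theta)=\pi(G)$, where $G$ has the blocks

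$$
\begin{aligned}
G_{\vartheta^i}&=\sum_t\big\{\nabla_\vartheta\log k^i(x^i_{t-1},u^i_t,x^i_t)+\nabla_\vartheta\log g^i(q^i_t,y^i_t|x^i_t)\big\},\\
G_J&=\sum_t(u_t-Jm_{t-1})m_{t-1}^*,\qquad G_H=\sum_t(\widetilde y_t-Hm_t)m_t^*.
\end{aligned} \tag{4}
$$

No change of measure is used, so $\sigma^i$ may depend on the parameter.

### 2.2 Approximation of transition densities

The densities $k^i$ are intractable, but each lives in the fixed dimension $d_x$. Lemma 1 provides constants $\bar k<\infty$ and $c\in(0,1)$ such that

$$
w^i:=k^i/\bar k\in[c,1]. \tag{5}
$$

It also shows that $w^i$ and $\nabla_\vartheta\log k^i$ can be evaluated to accuracy $2^{-l}$ at cost $\mathcal O(2^{l/2})$. Two standard devices then remove all discretization bias.

First, for a fresh uniform variable $v$, we decide whether $v\le w^i$ by increasing $l$ until the answer is certain. Level $l$ is inconclusive with probability at most $2^{2-l}$, so the expected cost is bounded.

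Second, let $D_l$ be the level-$l$ approximation of $\nabla_\vartheta\log k^i$, and let $\mathbb P(L=l)=2^{-l}$ for $l\geq1$. The single-term estimator $D_0+2^L(D_L-D_{L-1})$ of Rhee and Glynn (2015) is unbiased and bounded, and it has bounded expected cost. We write $\widehat G$ for (4) with an independent copy of this estimator in place of each $\nabla_\vartheta\log k^i$.

## 3 Score estimation

### 3.1 Unbiased estimation strategy

Attach a variable $v^i_t\in[0,1]$ to each site $(i,t)$ and put $\omega^i_t=(x^i_t,q^i_t,u^i_t,v^i_t)$. In (3), replace the factor $k^i$ by the indicator of

$$
\mathsf A^i_t=\{v^i_t\le w^i(x^i_{t-1},u^i_t,x^i_t)\}.
$$

Integrating out $v$ recovers (3), and we keep the name $\pi$ for the extended law. We call $t$ a *cut* of unit $i$ if $v^i_t\le c$. At a cut, $\mathsf A^i_t$ holds whatever the value of $x^i_{t-1}$.

The units interact only through the features $f^i_t=(u^i_t,m^i_t)$, which we collect in $f\in\mathbb R^{2n}$. Define the symmetric interaction matrix $K$ by

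$$
f^*Kf=\sum_t\big\{2u_t^*Jm_{t-1}-|Jm_{t-1}|^2-|Hm_t|^2\big\}. \tag{6}
$$

For $\epsilon\ge0$ and a field $\zeta=(\zeta^i_t)\in\mathbb R^{2n}$, let $\mu^i_{t,\zeta}$ be the law of a single site with density proportional to

$$
g^i(q,y^i_t|x)\exp\Big\{-\tfrac12u^2+(H^*\widetilde y_t)^im-\tfrac\epsilon2(u^2+m^2)+\langle\zeta^i_t,(u,m)\rangle\Big\}. \tag{7}
$$

Let $\nu^i_\zeta$ be $\bigotimes_t\mu^i_{t,\zeta}$ conditioned on $\mathsf A^i_1\cap\dots\cap\mathsf A^i_T$. This is a smoothing distribution for unit $i$ alone. Set $\nu_\zeta=\bigotimes_i\nu^i_\zeta$.

Choose $\epsilon$ so that $\Lambda=K+\epsilon I$ is positive definite, and define

$$
\bar\pi(d\omega,d\zeta)=\pi(d\omega)\,\mathcal N(d\zeta;\Lambda f,\Lambda).
$$

Expanding the Gaussian density cancels the term $f^*Kf/2$ in (3). Hence the conditional law of $\omega$ given $\zeta$ is the product $\nu_\zeta$.

For a step size $h\in(0,1)$, define a Markov kernel $P$ on fields by

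$$
\omega\sim\nu_\zeta,\qquad \zeta^+\sim\mathcal N\big((1-h)\zeta+h\Lambda f,\ (2h-h^2)\Lambda\big). \tag{8}
$$

The second draw preserves $\mathcal N(\Lambda f,\Lambda)$. So $P$ leaves the $\zeta$-marginal of $\bar\pi$ exactly invariant, for every $h$. It remains to simulate $\nu^i_\zeta$ and to couple two copies of (8).

### 3.2 Exact smoothing of a single unit

Fix $i$ and $\zeta$ and drop them from the notation. Algorithm 1 extends an exact sample by one time step at a time. After a rejection it retreats to the previous cut, so that the retained part carries no information about the rejection. This is the principle of the randomness recycler of Fill and Huber (2000). Regeneration was used for perfect smoothing by Lee, Doucet and Łatuszyński (2014).

**Algorithm 1** (Exact sample from $\nu^i_\zeta$).

*Subroutine* $\mathrm{Segment}(s,t)$. If $s=t$, return a draw from $\mu_s$. Otherwise put $r=\lfloor(s+t)/2\rfloor$. Call $\mathrm{Segment}(s,r)$ and $\mathrm{Segment}(r+1,t)$ independently, repeating both calls until $\mathsf A_{r+1}$ holds. Return the concatenation.

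For $t=1,\dots,T$:

1. Set $s=t$.
2. Set $\omega_{s:t}=\mathrm{Segment}(s,t)$.
3. If $\mathsf A_s$ holds, proceed to the next $t$. Otherwise replace $s$ by the last cut in $\{1,\dots,s-1\}$, or by $1$ if there is none, and return to Step 2.

**Output:** $\omega_{1:T}$.

### 3.3 Coupling of two smoothing distributions

Since messages may be discrete, the features under $\nu^i_\zeta$ and $\nu^i_{\zeta'}$ cannot in general be coupled with mean-square distance $\mathcal O(|\zeta^i-\zeta'^i|^2)$. However, (8) uses $f$ only after Gaussian noise has been added, and Gaussian smoothing is known to improve quadratic transport bounds (Goldfeld et al., 2020). We therefore couple the noisy features $z^i\sim\mathcal N(f^i,\beta I)$, for a fixed $\beta>0$.

Algorithm 2 has two ingredients. Two independent paths may be exchanged between their common cuts, as in disagreement percolation (van den Berg, 1993). This reduces the problem to a two-point distribution on each block, with explicit weights. The jump between the two points is then split into $N$ equal parts. We write $\varphi$ for the density of $\mathcal N(0,\beta I)$ in the appropriate dimension.

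**Algorithm 2** (Split coupling for one unit; the index $i$ is omitted).

**Input:** fields $\zeta,\zeta'\in\mathbb R^{2T}$.

1. Draw $\omega\sim\nu_\zeta$ and $\omega'\sim\nu_{\zeta'}$ independently, with features $f$ and $f'$.
2. Partition $\{1,\dots,T\}$ into blocks. A block starts at time $1$ and at each time that is a cut of both paths.

Independently for each block $B$:

3. Label $f_B,f'_B$ as $f^+,f^-$ so that $r=\langle\zeta_B-\zeta'_B,f^+-f^-\rangle\ge0$. Set
$$p=(1+e^{-r})^{-1},\qquad\delta=2p-1,\qquad D=|f^+-f^-|.$$
4. Draw $z_B$ from the density $\varrho(z)=p\,\varphi(z-f^+)+(1-p)\,\varphi(z-f^-)$. If $\delta=0$, set $z'_B=z_B$ and skip Steps 5 and 6.
5. Set $N=\max\{1,\lfloor(1-p)e^{-D^2/(8\beta)}/\delta\rfloor\}$. Draw $j$ uniformly from $\{1,\dots,N\}$ and put $f^{(j)}=f^-+(j/N)(f^+-f^-)$.
6. With probability $N\delta\,\varphi(z_B-f^{(j)})/\varrho(z_B)$, set $z'_B=z_B-(f^+-f^-)/N$. Otherwise set $z'_B=z_B$.

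**Output:** $(z,z')$.

The part of the noise in (8) that is not used by $z$ has covariance

$$
\Omega=(2h-h^2)\Lambda-h^2\beta\Lambda^2.
$$

This matrix is positive definite for the tuning below. Let $\Omega=\mathsf L\mathsf L^*$ be its Cholesky factorization. We spend this noise on the reflection-maximal coupling (Bou-Rabee, Eberle and Zimmer, 2020), which allows exact meetings.

**Algorithm 3** (Coupled kernel $\bar P$).

**Input:** fields $\zeta,\zeta'\in\mathbb R^{2n}$.

1. Run Algorithm 2 independently for all units, to obtain $z,z'\in\mathbb R^{2n}$.
2. Set $A=(1-h)\zeta+h\Lambda z$, $\ A'=(1-h)\zeta'+h\Lambda z'$ and $e=\mathsf L^{-1}(A-A')$.
3. Draw $\xi\sim\mathcal N(0,I)$. With probability $\min\{1,\exp(-\langle\xi,e\rangle-|e|^2/2)\}$, set $\xi'=\xi+e$. Otherwise set $\xi'=\xi-2\langle\xi,e\rangle e/|e|^2$.

**Output:** $(A+\mathsf L\xi,\ A'+\mathsf L\xi')$.

### 3.4 Summary of the methodology and choice of tuning parameters

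Let $\Gamma(\zeta)$ denote $\widehat G(\omega)$ for a fresh draw $\omega\sim\nu_\zeta$. The estimator is computed as follows.

1. Set $\zeta(0)=\zeta'(0)=0$ and draw $\zeta(1)\sim P(0,\cdot)$.
2. For $l\ge1$, draw $(\zeta(l+1),\zeta'(l))$ from $\bar P$ with input $(\zeta(l),\zeta'(l-1))$. Stop at iteration $\max\{b,\tau\}$, where $b$ is a burn-in and $\tau=\inf\{l\ge1:\zeta(l)=\zeta'(l-1)\}$.
3. Return

$$
\widehat S(\theta)=\Gamma(\zeta(b))+\sum_{l=b+1}^{\tau-1}\big\{\Gamma(\zeta(l))-\Gamma(\zeta'(l-1))\big\}. \tag{9}
$$

With $\chi,\kappa_-,\gamma$ as in Assumption 3 below and $C_0=800c^{-6}$, we take

$$
\epsilon=\frac{\gamma}{2\chi}-\kappa_-,\qquad\beta=40c^{-4},\qquad h=\frac\gamma{2C_0^2},\qquad b=\Big\lceil\frac{32\log(2n)}{\gamma h}\Big\rceil. \tag{10}
$$

Only $b$ depends on the size of the problem.

## 4 Analysis

Costs are counted in real arithmetic. Elementary functions, uniform and Gaussian draws, and evaluations of $a^i$, $\sigma^i$, $\phi$, $g^i$ and $\nabla_\vartheta g^i$ each cost one operation. The algorithm may use the constants in the following assumptions. The first two are required uniformly over $i$ and over $\vartheta$ within distance one of $\vartheta^i$.

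**Assumption 1.** The functions $a^i_\vartheta(x,u)$ and $\sigma^i_\vartheta(x,u)$ are measurable in $u$ and smooth in $(x,\vartheta)$. They and each of their derivatives in $(x,\vartheta)$ are bounded uniformly in $u$. The matrices $\sigma^i(\sigma^i)^*$ are uniformly positive definite.

**Assumption 2.** There is a constant $C_1$ such that:

1. For all $t,q,x,x'$, we have $g^i(q,y^i_t|x)\le C_1g^i(q,y^i_t|x')$ and $|\nabla_\vartheta g^i(q,y^i_t|x)|\le C_1g^i(q,y^i_t|x)$. For each $(i,t)$, this density is positive for at least one $q$.
2. The function $\phi(\cdot,q)$ depends only on the first coordinate of $x$ and is $C_1$-Lipschitz.
3. $\sum_t|\widetilde y_t|^2\le C_1n$.

Thus marks may be observed exactly, observed with noise, or hidden.

We call $\chi\ge1$ a *susceptibility bound* if

$$
\mathrm{Cov}_{\nu^i_\zeta}(f^i)\preceq\chi I\qquad\text{for all } i,\ \zeta\text{ and }\epsilon\ge0. \tag{11}
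$$

This is a property of one unit at a time. By Lemma 3, $\chi=4c^{-3}$ is always admissible, whatever $d$, $T$ and the data.

**Assumption 3.** There are a susceptibility bound $\chi$, numbers $\kappa_-\le0\le\kappa_+$ and $\gamma\in(0,1)$ such that

$$
\kappa_-I\preceq K\preceq\kappa_+I,\qquad\chi(\kappa_+-\kappa_-)\le1-\gamma.
$$

By (6), a sufficient condition is

$$
\chi\big(2\|J\|+\|J\|^2+\|H\|^2\big)\le1-\gamma. \tag{12}
$$

No sparsity, symmetry, sign pattern or randomness is required of $J$ or $H$.

Our first result concerns the coupling. Write $|\zeta|_\Lambda=(\zeta^*\Lambda^{-1}\zeta)^{1/2}$ and $\rho=(1-\gamma h/2)^{1/2}$.

**Theorem 1.** *Under Assumptions 1–3 and the tuning (10), both marginals of $\bar P$ are $P$, and chains that have met remain equal. Two chains started at $\zeta$ and $\zeta'$ differ after $l\ge1$ steps with probability at most $h^{-1/2}\rho^{\,l}|\zeta-\zeta'|_\Lambda$.*

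The rate $\rho$ is independent of $d$ and $T$. This leads to the main result.

**Theorem 2.** *Under Assumptions 1–3 and the tuning (10), there is a constant $C$, depending only on $d_x$, $d_\vartheta$, $|\mathsf Q|$ and the constants in the assumptions, such that the estimator (9) has the following properties.*

1. *It is unbiased: $\mathbb E[\widehat S(\theta)]=S(\theta)$.*
2. *Every component corresponding to an entry of $\vartheta^i$ or of $J$ has variance at most $CT$. The variances of the $d^2$ components corresponding to $H$ have average at most $CT$.*
3. *Its expected cost is at most $C\{d^3+d^2T\log(2dT)\}$.*

The term $d^3$ pays for one Cholesky factorization. The products $JM_{t-1}$ in a single simulation of a dense network already take $d^2T$ operations. The bounds hold for every data set that satisfies the assumptions. They are therefore uniform along a stochastic gradient run, as long as the run stays in a parameter set on which the assumptions hold uniformly.

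The last result, stated in the Turing model, shows that the right-hand side of Assumption 3 cannot be replaced by any constant larger than one.

**Theorem 3.** *Let $\varpi>1$ and suppose that $\mathrm{NP}\ne\mathrm{RP}$. There are $\varepsilon>0$ and a family of models that satisfy Assumptions 1 and 2 with fixed constants, and have $\chi(\kappa_+-\kappa_-)\le\varpi$, for which the following holds. No randomized polynomial-time algorithm returns, for every model in the family, a vector within $\varepsilon\sqrt d$ of $S(\theta)$ with probability at least $2/3$. In particular, no unbiased estimator has both polynomial variance and polynomial expected running time on this family.*

Theorem 3 is a short reduction from the hardness theorem of Galanis, Kalavasis and Kandiros (2024) for Ising models.

## 5 Applications

### 5.1 A recurrent network with hidden neurons

Take phase neurons on the circle,

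$$
dX_r=\big\{1-\cos2\pi X_r+(1+\cos2\pi X_r)(\vartheta_1+\vartheta_2\tanh U_t)\big\}dr+e^{\vartheta_3}dW_r,
$$

with parameters in a bounded set. Let $M_t=Q_t\in\{0,1\}$ be a spike with log-odds $\vartheta_4-\cos2\pi X_t$. The spikes of an arbitrary subset of the neurons are recorded, and $H=0$.

Assumptions 1 and 2 hold for every spike record. By (12) and Lemma 3, Assumption 3 holds with $\gamma=1/2$ whenever $\|J\|\le c^3/24$.

If the entries of $J$ are independent $\mathcal N(0,s^2/d)$ variables, then $\|J\|\to2s$ as $d\to\infty$. So a fixed gain $s>0$ is allowed in arbitrarily large networks. The absolute row sums of $J$ grow like $s\sqrt d$, so conditions of Dobrushin type would force $s=\mathcal O(d^{-1/2})$.

### 5.2 Independent sources observed through a mixture

When $J=0$, independent diffusions are observed through a dense mixing matrix, as in source separation. Assumption 3 reduces to $\chi\|H\|^2<1$.

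If $T=1$ and the messages are independent uniform signs, then $\chi=1$. Every Ising model whose interaction matrix has spectral width less than one then arises as the posterior of the messages. Theorem 1 gives these models an explicit coupling that meets in $\mathcal O(\log d)$ iterations. The family in Theorem 3 is of the same kind.

## 6 Interactions in continuous time

Theorem 1 uses $K$ only through its spectrum. It therefore also applies when (2) contains delays or linear synaptic filters.

Three features of the model are used in an essential way: the units have compact state spaces, the inputs contain Gaussian noise, and messages are sent at discrete times. In particular, the continuously coupled network of Heng, Houssineau and Jasra (2021) is not covered. There the field would act on the entire path of a unit, and we have no bound of the form (11).

Theorem 3 shows that Assumption 3 is optimal as a general criterion. It does not locate the threshold for each particular type of unit. The constants in (10) are conservative, and practical tuning has not been studied here.

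## Appendix A. Theoretical analysis

### A.1 Introduction and preliminaries

Assumptions 1 and 2 are in force throughout. Assumption 3 and the tuning (10) are in force except in Lemmas 1 and 3 and Section A.5. The letter $C$ denotes constants with the dependence stated in Theorem 2.

Assumption 3 and (10) give $0<\epsilon\le1$, $\|K\|\le1$ and

$$
\frac\gamma{2\chi}I\preceq\Lambda\preceq\frac{1-\gamma/2}\chi I\preceq I,\qquad\Omega\succeq h\Lambda. \tag{13}
$$

The last inequality uses $h(1+\beta)\le1$. Taking $u=0$ in (6) gives $\|H\|\le1$ and $\|J\|\le1$. (If $T=1$, then $J$ plays no role and may be set to zero.)

We use two conditional properties of $\nu^i_\zeta$. Both follow from (5) and (7), and hold for every $\epsilon\geq0$. Let $\zeta^u_t$ be the first coordinate of $\zeta^i_t$, and put $\check u_t=u_t-\zeta^u_t/(1+\epsilon)$.

- **(P1)** Given $(x_t,q_t)_{t\le T}$, the pairs $(u_t,v_t)$ are independent. The density of $\check u_t$ is at most $c^{-1}$ times that of $\mathcal N(0,(1+\epsilon)^{-1})$.
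- **(P2)** Given $(x_t,q_t,u_t)_{t\le T}$, the $v_t$ are independent and uniform on $[0,w^i(x_{t-1},u_t,x_t)]$. So each time is a cut with probability at least $c$, independently of the others.

Similarly, under $\pi$ and given all states and marks, each residual $\eta^i_t=(u_t-Jm_{t-1})^i$ has density at most $c^{-1}$ times the standard Gaussian density.

Finally, let $F(\zeta)=\nu_\zeta(f)$. Its Jacobian is $\mathrm{Cov}_{\nu_\zeta}(f)$, which is block diagonal over the units. Hence

$$
0\preceq\nabla F\preceq\chi I. \tag{14}
$$

### A.2 Results on a single unit

**Lemma 1.** *The densities $k^i$ are bounded above and away from zero, and their first two derivatives in $\vartheta$ are bounded. Both $k^i$ and $\nabla_\vartheta\log k^i$ can be evaluated to accuracy $\varepsilon\le1$ in $C\varepsilon^{-1/2}$ operations.*

*Proof.* The argument is standard, and all its bounds are uniform in $(i,\vartheta,u)$. The bounds on $k^i$ follow by summing the two-sided Gaussian estimates of Aronson (1968) for the periodic lift of (1).

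Let $\mathcal L$ be the generator and let $\mathsf H^r$, $r\in\mathbb Z$, be the Sobolev spaces on $\mathsf X$. Gårding's inequality gives

$$
\mathrm{Re}\langle\mathcal L\psi,\psi\rangle_{\mathsf H^r}\le-C^{-1}\|\psi\|^2_{\mathsf H^{r+1}}+C_r\|\psi\|^2_{\mathsf H^r}.
$$

Thus $e^{t\mathcal L}$ is bounded on each $\mathsf H^r$ for $t\le1$, and from any $\mathsf H^r$ to any $\mathsf H^{r'}$ for $t\in[1/3,1]$. Duhamel's formula writes the first two $\vartheta$-derivatives of $e^{\mathcal L}$ as integrals of products of second-order operators and at most three semigroup factors. One of these factors runs for time at least $1/3$. So $k^i$ and these derivatives are bounded, together with all their derivatives in $(x,x')$.

For the approximation, call an error negligible if it is $\mathcal O(R^{-r})$ for every $r$ as the integer $R$ grows. In the Fourier basis $(e_j)$,

$$
k^i(x,u,x')=\sum_j(e^{\mathcal L}e_j)(x)\overline{e_j(x')}.
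$$

By smoothness, the terms with $|j|>\sqrt R$ have a negligible sum. For $|j|\le\sqrt R$ we have $\|e^{t\mathcal L}e_j\|_{\mathsf H^r}\le C_rR^{r/2}$ for $r\geq0$. So, if $\Pi$ projects onto frequencies at most $R$, then $(I-\Pi)e^{t\mathcal L}e_j$ is negligible in every Sobolev norm.

The semigroup generated by $\Pi\mathcal L\Pi$ is bounded on $\mathsf H^0$ for $t\le1$. Duhamel's formula then shows that $e^{\Pi\mathcal L\Pi}e_j-e^{\mathcal L}e_j$ is negligible in $\mathsf H^0$. It is also negligible in the supremum norm, since the two norms differ by a power of $R$ on the range of $\Pi$.

The matrix $\Pi\mathcal L\Pi$ has norm $\mathcal O(R^2)$. We compute its entries by the trapezoidal rule with mesh $1/(4R)$, and its exponential from $R^3$ Taylor terms. Both errors are negligible, and the total cost is polynomial in $R$. Accuracy $\varepsilon$ therefore costs $\mathcal O(\varepsilon^{-s})$ for every $s>0$. Finite differences with step of order $\varepsilon$, applied to values of accuracy of order $\varepsilon^2$, give the same conclusion for $\nabla_\vartheta\log k^i$. ∎

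**Lemma 2.** *Algorithm 1 returns an exact sample from $\nu^i_\zeta$. Its expected cost is at most $C\sum_t\{1+|\zeta^i_t|+|(H^*\widetilde y_t)^i|\}$.*

*Proof.* By induction, $\mathrm{Segment}(s,t)$ returns $\bigotimes_{r=s}^t\mu_r$ conditioned on $\mathsf A_{s+1}\cap\dots\cap\mathsf A_t$. In its output, $v_s$ is uniform and has not been inspected. Every test therefore succeeds with probability at least $c$. By Wald's identity, a segment of length $\ell$ draws each of its sites at most $c^{-\lceil\log_2\ell\rceil}$ times on average.

*Exactness.* Let $\nu_{[t]}$ be $\bigotimes_{r\le t}\mu_r$ conditioned on $\mathsf A_1\cap\dots\cap\mathsf A_t$. Suppose that stage $t$ begins with a sample from $\nu_{[t-1]}$. We claim that at each visit to Step 2, the prefix $\omega_{1:s-1}$ has law $\nu_{[s-1]}$, given the values of $s$ and the variables discarded so far in this stage.

The claim holds at the first visit. If it holds at some visit and the test succeeds, then $\omega_{1:t}$ has conditional law $\nu_{[t]}$.

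Suppose instead that the test fails and the algorithm retreats to $s'>1$. This event is determined by the proposal and by $\omega_{s':s-1}$. Since $s'$ is a cut, $\mathsf A_{s'}$ places no constraint on $\omega_{s'-1}$. So $\omega_{1:s'-1}$ has conditional law $\nu_{[s'-1]}$. If $s'=1$, the prefix is empty. This proves the claim, and exactness follows by induction on $t$.

*Cost.* Each attempt fails with conditional probability at most $1-c$. Given failure, (P2) shows that the retreat exceeds $j$ with probability at most $(1-c)^j$. Hence there are $\alpha>0$ and $\lambda<1$, depending only on $c$, such that

$$
\mathbb E\big[e^{\alpha(s-s')}\mathbb I\{\text{failure}\}\,\big|\,\text{past}\big]\le\lambda.
$$

The sum of $e^{\alpha\ell}$ over the attempts of one stage, where $\ell=t-s+1$, thus has bounded expectation. An attempt involves site $r$ only if $\ell>t-r$, and then draws it at most $Ce^{\alpha\ell/2}$ times on average. So stage $t$ draws site $r$ at most $Ce^{-\alpha(t-r)/2}$ times on average. Summing over $t$, each site is drawn a bounded number of times on average.

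Each draw leads to at most one test, which has bounded expected cost by Section 2.2. In a draw from (7), $u$ is Gaussian and $v$ is uniform. Let $a$ be the coefficient of $m$ in the exponent. Divide $\mathsf X$ into $\lceil1+|a|\rceil$ equal slabs along its first coordinate. By Assumption 2, the density of $(x,q)$ varies by a bounded factor on each pair of a slab and a mark, unless it vanishes there. Rejection sampling from a piecewise constant envelope costs $C(1+|a|)$ on average. ∎

**Lemma 3.** *Let $\mathsf I$ be a set of units and let $s<t$. Let $\psi_1$ and $\psi_2$ be square-integrable functions of the variables $(x,q,u)$ of these units, at times up to $s$ and from $t$ onwards respectively. Under $\nu_\zeta$, for every $\epsilon\geq0$,*

$$
|\mathrm{Cov}(\psi_1,\psi_2)|\le(1-c^{2|\mathsf I|})^{t-s}\,\mathrm{Var}(\psi_1)^{1/2}\,\mathrm{Var}(\psi_2)^{1/2}.
$$

*In particular, (11) holds with $\chi=4c^{-3}$.*

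*Proof.* Take an independent copy, marked by primes, so that $2\,\mathrm{Cov}(\psi_1,\psi_2)=\mathbb E[(\psi_1-\psi_1')(\psi_2-\psi_2')]$.

Consider the event that some time in $(s,t]$ is a cut of all $2|\mathsf I|$ paths. On this event, exchange the two copies from the first such time onwards. This involution preserves the law and changes the sign of the product, so the event contributes zero. By (P2), its complement has conditional probability at most $(1-c^{2|\mathsf I|})^{t-s}$. The Cauchy–Schwarz inequality gives the first claim.

For one unit and vectors $a_t\in\mathbb R^2$, it follows that

$$
\mathrm{Var}\Big(\sum_t\langle a_t,f_t\rangle\Big)\le2c^{-2}\sum_t\mathrm{Var}\langle a_t,f_t\rangle\le2c^{-2}(c^{-1}+1)\sum_t|a_t|^2,
$$

where we used (P1) and $|m_t|\le1$. ∎

### A.3 Results on the couplings

In the next two lemmas the unit index is omitted.

**Lemma 4.** *Algorithm 2 is well defined. Its outputs $z$ and $z'$ have the laws of $f$ under $\nu_\zeta$ and $\nu_{\zeta'}$ respectively, convolved with $\mathcal N(0,\beta I)$.*

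*Proof.* We first check that the probability in Step 6 is at most one. If $N=1$, this holds because $\delta\le p$.

Suppose $N\ge2$. With $a=j/N$,

$$
|z-f^{(j)}|^2=(1-a)|z-f^-|^2+a|z-f^+|^2-a(1-a)D^2.
$$

Since $p\geq1/2$, this gives

$$
\varphi(z-f^{(j)})\le e^{D^2/(8\beta)}\max_\pm\varphi(z-f^\pm)\le e^{D^2/(8\beta)}\varrho(z)/(1-p).
$$

The choice of $N$ makes the right-hand side at most $\varrho(z)/(N\delta)$.

Now condition on $(\omega,\omega')$. Step 6 removes the mass $\delta\varphi(\cdot-f^{(j)})$ for each $j$ and translates it to $\delta\varphi(\cdot-f^{(j-1)})$. The sum telescopes, so $z'_B$ has density

$$
\varrho-\delta\varphi(\cdot-f^+)+\delta\varphi(\cdot-f^-)=(1-p)\,\varphi(\cdot-f^+)+p\,\varphi(\cdot-f^-).
$$

It remains to identify the unconditional laws. Exchanging $\omega_B$ and $\omega'_B$ on a block preserves the partition into blocks. It also preserves all the constraints $\mathsf A_t$, because blocks are separated by common cuts and the two paths have the same initial state.

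With respect to a reference measure that is invariant under these exchanges, the pair has density proportional to

$$
e^{\langle\zeta,f\rangle+\langle\zeta',f'\rangle}=e^{\langle\zeta+\zeta',f+f'\rangle/2}\prod_Be^{\langle\zeta_B-\zeta'_B,f_B-f'_B\rangle/2}.
$$

An exchange on $B$ changes only the sign of the exponent belonging to $B$. So the law of the pair is preserved by the following Gibbs update. Independently on each block, give the piece with feature $f^+$ to the first path with probability $e^{r/2}/(e^{r/2}+e^{-r/2})=p$, and give the remaining piece to the second path.

Given $(\omega,\omega')$, the variable $z$ has the law of the noisy features of the updated first path. Likewise, $z'$ has the law of the noisy features of the updated second path. The result follows. ∎

**Lemma 5.** *For all $T$, $\zeta$ and $\zeta'$, Algorithm 2 satisfies $\mathbb E|z-z'|^2\le C_0^2|\zeta-\zeta'|^2$.*

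*Proof.* Put $\Delta=\zeta-\zeta'$. We first bound the contribution of one block, given $(\omega,\omega')$. Blocks with $\delta=0$ contribute nothing. On any other block, Step 6 makes a move of length $D/N$ with probability $N\delta$. So the block contributes $\delta D^2/N$, which is at most $D^2$.

Use $\max\{1,\lfloor x\rfloor\}\ge(1+x)/3$ and $\delta+1-p=p\ge1/2$ to obtain

$$
\frac\delta N\le\frac{3\delta^2}{\delta+(1-p)e^{-D^2/(8\beta)}}\le6\delta^2e^{D^2/(8\beta)}.
$$

Also $\delta=\tanh(r/2)\le|\Delta_B|D/2$. The contribution of the block is therefore at most

$$
\min\Big\{D^2,\ \tfrac32|\Delta_B|^2D^4e^{D^2/(8\beta)}\Big\}. \tag{15}
$$

Set $V_t=(\check u_t-\check u'_t)^2+4$ and $R_B^2=\sum_{t\in B}V_t$. Then $R_B\ge2$ and $D\le|\Delta_B|+R_B$.

- If $|\Delta_B|\le1$, then $D\le3R_B/2$, and we use the second entry of (15).
- If $|\Delta_B|>1$, then $D\le3R_B|\Delta_B|/2$, and we use the first entry.

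In both cases (15) is at most

$$
8R_B^4e^{R_B^2/(2\beta)}|\Delta_B|^2\le64\beta^2e^{R_B^2/\beta}|\Delta_B|^2.
$$

Writing $B(t)$ for the block that contains $t$, we conclude that

$$
\mathbb E|z-z'|^2\le64\beta^2\sum_t|\Delta_t|^2\,\mathbb E\exp\big(R_{B(t)}^2/\beta\big). \tag{16}
$$

To bound the last expectation, condition on the states and marks of both paths. The quadruples $(u_s,v_s,u'_s,v'_s)$ are then independent over $s$. Since $\beta\ge40$, (P1) gives

$$
\mathbb E[e^{V_s/\beta}-1]\le c^{-2}\big\{e^{4/\beta}(1-4/\beta)^{-1/2}-1\big\}\le\frac7{c^2\beta}\le\frac{c^2}2.
$$

Together with (P2), this shows that

$$
\mathbb E e^{V_s/\beta}\le\tfrac32,\qquad\mathbb E\big[e^{V_s/\beta}\,\mathbb I\{s\text{ is not a common cut}\}\big]\le1-\tfrac{c^2}2.
$$

A block contains no common cut after its first time, and at most $\ell$ intervals of length $\ell$ contain $t$. Hence

$$
\mathbb E\exp\big(R_{B(t)}^2/\beta\big)\le\tfrac32\sum_{\ell\ge1}\ell\,(1-c^2/2)^{\ell-1}=6c^{-4}.
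$$

Insert this in (16) and note that $384\beta^2c^{-4}\le C_0^2$. ∎

*Proof of Theorem 1.* In Algorithm 3, both $\xi$ and $\xi'$ are standard Gaussian given $(z,z')$. By Lemma 4 and the definition of $\Omega$, each marginal is (8). If $\zeta=\zeta'$, then $\delta=0$ on every block and $e=0$, so the outputs coincide.

Let $\Delta=\zeta-\zeta'$. By (13), $|\Delta|^2\le\chi^{-1}(1-\gamma/2)|\Delta|_\Lambda^2$. Lemma 4 and (14) then give

$$
\langle\Delta,\mathbb E[z-z']\rangle=\langle\Delta,F(\zeta)-F(\zeta')\rangle\le(1-\gamma/2)|\Delta|_\Lambda^2.
$$

Summing Lemma 5 over the units gives $\mathbb E[(z-z')^*\Lambda(z-z')]\le C_0^2|\Delta|_\Lambda^2$. Expanding the square,

$$
\begin{aligned}
\mathbb E|A-A'|_\Lambda^2&\le\big\{(1-h)^2+2h(1-h)(1-\gamma/2)+h^2C_0^2\big\}|\Delta|_\Lambda^2\\
&\le(1-\gamma h+h^2C_0^2)|\Delta|_\Lambda^2=\rho^2|\Delta|_\Lambda^2.
\end{aligned} \tag{17}
$$

Now condition on $(A,A')$ with $A\ne A'$. The difference of the outputs is $\lambda(A-A')$. Here $\lambda=0$ on acceptance, and $\lambda=1+2\langle\xi,e\rangle/|e|^2$ on rejection. Rejection requires $\langle\xi,e\rangle>-|e|^2/2$, so $\lambda\ge0$. The outputs have means $A$ and $A'$, so $\mathbb E\lambda=1$.

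Step 3 therefore preserves the expected distance. By (17), each transition multiplies the expected $|\cdot|_\Lambda$-distance by at most $\rho$.

The rejection probability equals the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(e,I)$. By (13), it is at most $|e|\le h^{-1/2}|A-A'|_\Lambda$. Applying this bound at the $l$th transition proves the theorem. ∎

### A.4 Results on the score estimator

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

**Lemma 6.** *Let $\zeta$ be any iterate of $P$ started at zero, or a draw from the $\zeta$-marginal of $\bar\pi$. Then $\|\,|\zeta|_\Lambda\|_4\le C\sqrt n$ and $\|\Gamma(\zeta)\|_4\le Cn$.*

*Proof.* By (P1), $|F(0)|\le C\sqrt n$, and $\|f-F(\zeta)\|_4\le C\sqrt n$ under $\nu_\zeta$, uniformly in $\zeta$. By (13) and (14), the map $\Lambda F$ is $(1-\gamma/2)$-Lipschitz for $|\cdot|_\Lambda$. Hence (8) gives

$$
\big\|\,|\zeta^+|_\Lambda\big\|_4\le(1-\gamma h/2)\big\|\,|\zeta|_\Lambda\big\|_4+C\sqrt n.
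$$

This proves the first bound for the iterates. Under $\bar\pi$, the bound on the residuals in Section A.1 gives $\|f\|_4\le C\sqrt n$. The first bound then follows from $\zeta\sim\mathcal N(\Lambda f,\Lambda)$.

Finally, (4) and Assumption 2 give $|\widehat G|\le C(n+\sqrt n\,|u|)$, and $|u|\le|\zeta|+|\check u|$. This proves the second bound. ∎

**Lemma 7.** *Under $\pi$, the components of $\widehat G$ satisfy the variance bounds in Theorem 2.*

*Proof.* The randomization in Section 2.2 adds at most $CT$ to each variance, so it suffices to treat $G$.

Under $\bar\pi$, the negative log-density of $\zeta$ has Hessian $\Lambda^{-1}-\nabla F$. By (13) and (14), this is at least $(\chi\gamma/2)I$. The inequality of Brascamp and Lieb (1976) then gives $\mathrm{Var}\,\psi(\zeta)\le2(\chi\gamma)^{-1}\mathbb E|\nabla\psi(\zeta)|^2$ for smooth $\psi$.

Let $\Phi$ be a component of $G$ and take $\psi(\zeta)=\nu_\zeta(\Phi)$. Then $|\nabla\psi|^2=|\mathrm{Cov}_{\nu_\zeta}(\Phi,f)|^2\le\chi\,\mathrm{Var}_{\nu_\zeta}(\Phi)$. By the law of total variance,

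$$
\mathrm{Var}_\pi(\Phi)\le(1+2/\gamma)\,\mathbb E\,\mathrm{Var}_{\nu_\zeta}(\Phi). \tag{18}
$$

Suppose that each $\psi_t$ depends only on the variables $(x,q,u)$ of two fixed units at times $t-1$ and $t$. Lemma 3 gives

$$
\mathrm{Var}_{\nu_\zeta}\Big(\sum_t\psi_t\Big)\le C\sum_t\nu_\zeta(\psi_t^2). \tag{19}
$$

The summands of $G_{\vartheta^i}$ are bounded, so (18) and (19) settle these components.

The $(i,j)$ entry of $G_J$ is $\Phi=\sum_t\eta^i_tm^j_{t-1}$. Under $\nu_\zeta$, condition on units $i$ and $j$. The other units are independent and enter linearly. So the conditional variance is

$$
\sum_{l\notin\{i,j\}}J_{il}^2\,\mathrm{Var}_{\nu^l_\zeta}\Big(\sum_tm^l_{t-1}m^j_{t-1}\Big)\le\chi T\|J\|^2.
$$

The conditional mean has the form required by (19). By Jensen's inequality, its variance is at most $C\sum_t\nu_\zeta((\eta^i_t)^2)$. Since $\pi((\eta^i_t)^2)\le c^{-1}$, (18) gives $\mathrm{Var}_\pi(\Phi)\le CT$.

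The same argument bounds the variance of the $(i,j)$ entry of $G_H$ by

$$
CT+C\sum_t\pi\big(\{(\widetilde y_t-Hm_t)^i\}^2\big).
$$

The average over $i$ is at most $CT$, because $\sum_t|\widetilde y_t-Hm_t|^2\le Cn$. ∎

*Proof of Theorem 2.* Theorem 1 and Lemma 6 give $\mathbb P(\tau>l)\le C\sqrt n\,\rho^{\,l}$. By Hölder's inequality and Lemma 6,

$$
\sum_{l>b}\big\|\{\Gamma(\zeta(l))-\Gamma(\zeta'(l-1))\}\,\mathbb I\{\tau>l\}\big\|_2\le Cn^2\rho^{\,b/4}\le C. \tag{20}
$$

The last step uses (10) and $\log(1/\rho)\ge\gamma h/4$.

Separately, use $\bar P$ to couple a chain started at zero with a stationary chain $\zeta^\star(l)$. Use the same value of $\Gamma$ for both whenever they agree. The same estimates give

$$
\|\Gamma(\zeta(l))-\Gamma(\zeta^\star(l))\|_2\le Cn^2\rho^{\,l/4}. \tag{21}
$$

Here $\Gamma(\zeta^\star(l))$ has the law of $\widehat G$ under $\pi$, so its mean is $S(\theta)$.

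*Unbiasedness.* The variables $\zeta'(l-1)$ and $\zeta(l-1)$ have the same law, and $\zeta(l)=\zeta'(l-1)$ on $\{\tau\le l\}$. So the $l$th correction term in (9) has mean $\mathbb E\Gamma(\zeta(l))-\mathbb E\Gamma(\zeta(l-1))$. By (20), we may sum the expectations. They telescope, and (21) gives $\mathbb E\widehat S(\theta)=\lim_l\mathbb E\Gamma(\zeta(l))=S(\theta)$.

*Variance.* By (20), and (21) with $l=b$, each component satisfies

$$
\|\widehat S(\theta)^j-S(\theta)^j\|_2\le\mathrm{Var}_\pi(\widehat G^j)^{1/2}+C.
$$

Lemma 7 gives the stated bounds.

*Cost.* Group the features as $(m_t,u_{t+1})$ for $t<T$, together with $(m_T,u_1)$. Then $K$, $\Lambda$ and $\Omega$ are block diagonal, with at most two distinct blocks of size $2d$. Forming and factorizing them costs $\mathcal O(d^3)$. Each subsequent product or triangular solve costs $\mathcal O(d^2T)$, as does the evaluation of (4).

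By Lemma 2 and the Cauchy–Schwarz inequality, an iteration from $(\zeta,\zeta')$ has conditional expected cost at most

$$
C\big\{d^2T+\sqrt n\,(|\zeta|+|\zeta'|)\big\}.
$$

This includes the evaluations of $\Gamma$. By Lemma 6, the displayed quantity has $\mathbb L_2$ norm at most $Cd^2T$. The total expected cost is therefore at most

$$
Cd^3+Cd^2T\Big\{b+\sum_{l\ge b}\mathbb P(\tau>l)^{1/2}\Big\}\le C\{d^3+d^2T\log(2n)\}.\qquad∎
$$

### A.5 Optimality of the spectral condition

We use the following theorem of Galanis, Kalavasis and Kandiros (2024). For every $\varpi'>1$ there is $\varepsilon'>0$ such that it is NP-hard to approximate

$$
Z_A=\sum_{m\in\{-1,1\}^d}\exp(m^*Am/2)
$$

within a factor $e^{\varepsilon'd}$, given a symmetric matrix $A$ with $\lambda_{\max}(A)-\lambda_{\min}(A)<\varpi'$.

*Proof of Theorem 3.* Take $T=1$, $J=0$ and $\widetilde y=0$. Let each unit be a Brownian motion on the circle, with no local observation. Let its message be a uniform sign, independent of its state. Under $\nu^i_\zeta$, the variables $u$ and $m$ are independent with variances at most one, so $\chi=1$. We may take $\kappa_+=0$ and $\kappa_-=-\|H\|^2$. Our family consists of these models with $H$ rational and $\|H\|^2\le\varpi$.

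Let $A$ be an instance with $\varpi'=(1+\varpi)/2$, and let $\varepsilon>0$ be small. In polynomial time we can find a rational $\alpha$ close to $\lambda_{\max}(A)$ and a rational $H$ such that

$$
\|H\|^2\le\varpi,\qquad\|H^*H-(\alpha I-A)\|\le\varepsilon.
$$

For $s\in[0,1]$, let $\ell(s)$ be the log-likelihood of the model with mixing matrix $sH$. Then

$$
\ell(s)-\ell(0)=\log\Big(2^{-d}\sum_me^{-s^2|Hm|^2/2}\Big).
$$

In particular, $\ell(1)-\ell(0)+d\log2+\alpha d/2$ is within $\varepsilon d/2$ of $\log Z_A$.

We have $\ell'(s)=-s\,\pi_s(|Hm|^2)$, where $\pi_s$ is the smoothing distribution of that model. The expectation is nonincreasing in $s$ and lies in $[0,\varpi d]$. So $\ell'$ has total variation at most $2\varpi d$, and a Riemann sum with $R$ nodes approximates $\ell(1)-\ell(0)$ within $2\varpi d/R$.

On the other hand, $\ell'(s)$ is the Frobenius inner product of $H$ with the $H$-block of the score at $sH$. A score estimate with error $\varepsilon\sqrt d$ therefore gives $\ell'(s)$ within $\varepsilon\sqrt\varpi\,d$. By taking medians of repeated runs, we obtain this accuracy at all $R$ nodes with probability at least $2/3$.

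Choose the constant $R$ large and $\varepsilon$ small. The resulting estimate of $\log Z_A$ has error less than $\varepsilon'd$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

Finally, suppose that an unbiased estimator had polynomial variance and polynomial expected running time. Averaging polynomially many copies, and stopping the computation after polynomial time, would give the excluded algorithm by the Chebyshev and Markov inequalities. ∎
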